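\documentclass[onecolumn,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{One shot lossy source coding on finite alphabets:\\ the exact worst-case gap to the converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{We determine how far the best fixed-length lossy code on finite alphabets can be from the one shot average distortion converse of Elkayam and Feder. The converse curve defines a random variable $T$. The optimal distortion with $M$ codewords is at most the value of optimal stopping on $M$ independent copies of $T$, and for every curve and every $M$ no smaller bound holds. The rate gap, averaged over distortion levels, is at most one nat, and this constant is sharp. A second one shot bound controls the gap through the sensitivity of the distortion and the dependence within the source. For hidden Markov sources and summable Gibbs sources with $n$ letters, at positive rate and with any Hamming-Lipschitz distortion, it gives a gap of $O(1/n)$ per letter. For memoryless sources with additive distortion this order is exact whenever the distortion-rate function lies strictly between its extreme values.}

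\section{Introduction}
A one shot theory of lossy compression bounds the performance of the best code from both sides, for a single use of an arbitrary source. Its usefulness depends on how close the two sides are. For average distortion, Elkayam and Feder \cite{EF20} expressed both sides through one functional. Minimizing it over the reproduction prior gives a converse $\hat D(M)$ for the optimal distortion $D(M)$ with $M$ codewords, and their exact random coding formula gives an achievability bound. In the sharpened form of \cite[Section III]{EF26}, the result is
\begin{equation}\label{eq:old}
\hat D(M)\le D(M)\le \hat D(Me^{-\lambda})+d_{max}\,e^{-e^{\lambda}(1-1/M)},\qquad 0<\lambda<\log M .
\end{equation}
The upper bound uses a single point of the converse curve and pays for the largest distortion $d_{max}$. For a block of $n$ letters $d_{max}$ grows linearly, so keeping the last term bounded costs about $\log\log n$ nats.

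In this paper we replace \eqref{eq:old} by the following results, all for finite alphabets.
\begin{enumerate}
\item \textbf{Exact worst case}: $D(M)\le v_M$, where $v_M$ is an optimal stopping value computed from the curve $\hat D$ (Theorem \ref{thm:ach}). Among all sources and distortion functions with a given curve, the supremum of $D(M)$ is $v_M$ and the minimum is $\hat D(M)$ (Theorem \ref{thm:opt}). The rate gap, averaged over distortion levels, is at most one nat, and this is sharp.
\item \textbf{Bounded gap}: For hidden Markov sources and summable Gibbs sources, at positive rate and with a Hamming-Lipschitz distortion, the gap $v_M-\hat D(M)$ in total distortion is bounded independently of $n$ (Theorem \ref{thm:gap} and Corollary \ref{cor:fields}). No rate is given up and no mixing is assumed.
\item \textbf{Improved converse}: For memoryless sources with additive distortion, $D(M)-\hat D(M)$ stays bounded away from zero whenever the distortion-rate function lies strictly between its extreme values (Theorem \ref{thm:lower}). The order in the previous item is therefore optimal.
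\end{enumerate}
The recursion defining $v_M$ rests on a classical step in the analysis of greedy facility location \cite{CFN,Young00}. What is new in the first item is that the recursion is exact for every curve. Section \ref{sec:known} discusses this and the other earlier work.

\subsection{Notation}
Logarithms are natural and $(a)_+=\max(a,0)$. We write $\mathscr P(\cY)$ for the set of distributions on $\cY$, and $[N]$ for $\{1,\dots,N\}$. The variables $U,U_1,U_2,\dots$ are uniform on $[0,1]$, independent of each other and of the source. The vector $x$ with its $i$-th coordinate removed is $x_{-i}$. Distortions of blocks are totals, and are not divided by $n$.

\section{Problem setting}
Let $X\sim P_X$ take values in a finite set $\cX$, let $\cY$ be a finite reproduction set, and let $d:\cX\times\cY\to[0,\infty)$. We call $(P_X,d)$ an \emph{instance}. A code is a list of elements of $\cY$, with repetitions allowed. Put
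\[
D(M)\triangleq\min_{y_1,\dots,y_M}\E\min_{j\le M}d(X,y_j),\qquad D_\infty\triangleq\E\min_{y\in\cY}d(X,y).
\]
For $Q\in\mathscr P(\cY)$, let $\tilde d_Q(x,\cdot)$ be the quantile function of $d(x,Y)$ with $Y\sim Q$, and let $t_Q(u)=\E\,\tilde d_Q(X,u)$. The functional of \cite{EF20} and the converse curve are
\[
\tilde D(w,Q)=\frac1w\int_0^w t_Q(u)\,du,\qquad \hat D(k)\triangleq\min_Q\tilde D(1/k,Q),\quad k\in[1,\infty).
\]
We index the curve by code size, whereas \cite{EF20} indexes it by rate.

Set $A(w)=w\hat D(1/w)$ and $A(0)=0$. The integral of a quantile function over $[0,w]$ is the cost of the cheapest part of mass $w$. This gives the variational form of \cite{EF20}:
\begin{equation}\label{eq:lp}
A(w)=\min\Big\{\sum_{x,y}P_X(x)\mu(x,y)d(x,y):\ Q\in\mathscr P(\cY),\ 0\le\mu(x,y)\le Q(y),\ \sum_y\mu(x,y)=w\ \ \forall x\Big\}.
\end{equation}
Let $Q$ be the empirical distribution of a code and let $\mu(x,\cdot)$ put mass $1/M$ on a best codeword for $x$. This choice proves the converse $\hat D(M)\le D(M)$. Note also that $\hat D(1)=D(1)$ and $\hat D(k)\ge D_\infty$.

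For a distortion level $a\ge D_\infty$, the optimal rate and its converse are
\[
R(a)=\min\{\log M: M\in\mathbb N,\ D(M)\le a\},\qquad \hat R(a)=\min\{\log M: M\in\mathbb N,\ \hat D(M)\le a\}.
\]

\section{Achievability bound}

\subsection{The stopping value}
Call a random variable \emph{admissible} if it is nonnegative and takes finitely many values, each with rational probability.

\begin{proposition}\label{prop:T}
For every instance there is an admissible $T$, unique in distribution, whose quantile function $t$ satisfies $A(w)=\int_0^w t(u)\,du$ on $[0,1]$. For every real $a$,
\begin{equation}\label{eq:legendre}
\E\min(T,a)=\min_{0\le w\le1}\{A(w)+(1-w)a\}.
\end{equation}
\end{proposition}

\begin{proof}
The feasible triples $(w,\mu,Q)$ in \eqref{eq:lp} form a polytope with rational vertices. Map each triple linearly to the pair consisting of $w$ and its cost. The graph of $A$ is the lower boundary of the image, so $A$ is convex and piecewise linear with rational breakpoints. Since $A\ge0=A(0)$, its slope $t$ is a nonnegative nondecreasing step function. Take $T=t(U)$.

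The expression minimized in \eqref{eq:legendre} equals $a+\int_0^w(t(u)-a)\,du$. It is smallest at $w=\PP\{T<a\}$, where it equals $\E\min(T,a)$.
\end{proof}

\begin{definition}
We call $T$ the \emph{converse variable} of the instance. Its \emph{stopping values} are
\begin{equation}\label{eq:v}
v_1=\E T=\hat D(1),\qquad v_{M+1}=\E\min(T,v_M).
\end{equation}
\end{definition}
This is the Cayley--Moser recursion \cite{Moser}. An observer sees $M$ independent copies of $T$ one at a time, and must accept one of them when it appears. The least expected value of the accepted copy is $v_M$.

\subsection{Random coding with varying priors}
\begin{theorem}[Achievability]\label{thm:ach}
Let the codewords $Y_j\sim Q_j$, $j\le M$, be drawn independently of each other and of $X$. Then
\begin{equation}\label{eq:ach}
\E\min_{j\le M}d(X,Y_j)\le\E\min_{j\le M}t_{Q_j}(U_j),
\end{equation}
with equality if the priors are all equal. There is one sequence $Q_1,Q_2,\dots$ for which the right side is at most $v_M$ for every $M$. Consequently, for every instance,
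\begin{equation}\label{eq:sandwich}
\hat D(M)\le D(M)\le v_M .
\end{equation}
\end{theorem}
The case of equal priors is the exact random coding formula of \cite{EF20}, before integration by parts.

\begin{corollary}\label{cor:nat}
For every instance and every $M$,
\begin{equation}\label{eq:slope}
D(M)-\hat D(M)\le M\big(D(M)-D(M+1)\big).
\end{equation}
Moreover, the average rate gap is at most one nat:
\begin{equation}\label{eq:nat}
\int_{D_\infty}^{D(1)}\big(R(a)-\hat R(a)\big)\,da\le D(1)-D_\infty .
\end{equation}
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
We have
\[
\E\min_j d(X,Y_j)\overset{(a)}{=}\E\min_j\tilde d_{Q_j}(X,U_j)\overset{(b)}{\le}\E\min_j t_{Q_j}(U_j).
\]
\begin{itemize}
\item (a) holds because, for fixed $x$, the vectors $(d(x,Y_j))_j$ and $(\tilde d_{Q_j}(x,U_j))_j$ have the same law.
\item (b) moves the expectation over $X$ inside the minimum. If the priors are equal, the index of the smallest $U_j$ is a minimizer for every $x$, so (b) is an equality.
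\end{itemize}
Let $b_M$ denote the right side of \eqref{eq:ach}. Choose $Q_1$ to attain $A(1)$, so that $b_1=v_1$. Suppose that $b_M\le v_M$. Let $w$ attain the minimum in \eqref{eq:legendre} for $a=v_M$, and let $Q_{M+1}$ attain $A(w)$. Bound the minimum of $M+1$ terms by the last term if $U_{M+1}\le w$, and by the minimum of the first $M$ terms otherwise. By independence,
\[
b_{M+1}\le A(w)+(1-w)b_M\le A(w)+(1-w)v_M=v_{M+1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nat}]
Let $f(x)$ be the distortion of $x$ under an optimal code of size $M$. Add one random word, drawn from a prior $Q$ attaining $A(1/M)$. Splitting according to whether $U\le1/M$ gives
\[
D(M+1)\le\E\min\big(f(X),\tilde d_Q(X,U)\big)\le\tfrac1M\hat D(M)+\big(1-\tfrac1M\big)D(M),
\]
which is \eqref{eq:slope}.

Next, $R(a)$ is the sum of $\log(1+1/M)$ over those $M$ with $D(M)>a$, and similarly for $\hat R(a)$. Hence
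\begin{equation}\label{eq:area}
\int_{D_\infty}^{D(1)}\big(R(a)-\hat R(a)\big)\,da=\sum_{M\ge1}\log\big(1+\tfrac1M\big)\big(D(M)-\hat D(M)\big).
\end{equation}
By \eqref{eq:slope}, the $M$-th term is at most $D(M)-D(M+1)$, and these differences telescope.
\end{proof}

\section{Optimality of the bounds}
Neither side of \eqref{eq:sandwich} can be improved using the converse curve alone. This is true for each curve separately.

\begin{theorem}[Exact worst case]\label{thm:opt}
Let $T$ be admissible.
\begin{enumerate}
\item For every $\epsilon>0$ there is an instance with converse variable $T$ such that $D(M)\ge v_M-\epsilon$ for all $M\ge1$.
\item For every $M$ there is an instance with converse variable $T$ such that $D(M)=\hat D(M)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
If the right side of \eqref{eq:nat} is multiplied by any constant smaller than $1$, the inequality fails for some instance.
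\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $t$ be the quantile function of $T$, with extreme values $t_{min}$ and $t_{max}$, and let $A(w)=\int_0^w t(u)\,du$. Let $0<w_1<\dots<w_J=1$ be the right endpoints of the linear pieces of $A$, and put $\delta_j=A(w_j)/w_j\in[t_{min},t_{max}]$. Take $N$ such that all the $Nw_j$ are integers.

The source is $X=(S_1,\dots,S_J)$, where the $S_j$ are independent and $S_j$ is a uniformly chosen subset of $[N]$ of size $Nw_j$. Let $\cY=[J]\times[N]$ and
\[
d\big(X,(j,i)\big)=\begin{cases}\delta_j,& i\in S_j,\\ t_{max},& i\notin S_j.\end{cases}
\]

\underline{The converse curve.} Let $A^*$ be the function \eqref{eq:lp} of this instance. The uniform prior on $\{j\}\times[N]$ gives $A^*(w_j)\le w_j\delta_j=A(w_j)$. Since $A^*$ is convex and $A$ is linear between consecutive points of $0,w_1,\dots,w_J$, we get $A^*\le A$.

For the reverse inequality, fix $w$ and a subgradient $a\le t_{max}$ of $A$ at $w$. Every feasible $(\mu,Q)$ satisfies
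\begin{align*}
\sum_{x,y}P_X(x)\mu(x,y)d(x,y)&\overset{(a)}{\ge} wa-\sum_yQ(y)\,\E\big(a-d(X,y)\big)_+\\
&\overset{(b)}{\ge} wa-\max_j\big(w_ja-A(w_j)\big)_+\\
&\overset{(c)}{\ge} A(w).
\end{align*}
\begin{itemize}
\item (a) uses $d\ge a-(a-d)_+$ and $\mu\le Q$.
\item (b) holds because a word of class $j$ has distortion $\delta_j$ with probability $w_j$, and distortion $t_{max}\ge a$ otherwise.
\item (c) is the subgradient inequality $w'a-A(w')\le wa-A(w)$, at $w'=w_j$ and at $w'=0$.
\end{itemize}
Thus $A^*=A$, and the converse variable is $T$.

\underline{The optimal distortion.} Fix $M$ and let $N\ge M$. It suffices to consider codes of distinct words $(j_1,i_1),\dots,(j_M,i_M)$, ordered so that $\delta_{j_1}\ge\dots\ge\delta_{j_M}$. The joint law of the events $\{i_m\in S_{j_m}\}$ depends only on $N$ and $(j_1,\dots,j_M)$. As $N\to\infty$ it tends to the law of independent events with probabilities $w_{j_m}$. There are finitely many patterns $(j_1,\dots,j_M)$, so the convergence is uniform over codes.

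Under the limiting law, let $a_m$ be the average distortion of the first $m$ words, with $a_0=t_{max}$. If the $m$-th event occurs, the $m$-th word is the best so far. Otherwise it changes nothing. Therefore, by \eqref{eq:legendre},
\[
a_m=A(w_{j_m})+(1-w_{j_m})a_{m-1}\ge\E\min(T,a_{m-1}).
\]
This gives $a_1\ge\E T=v_1$ and, by induction, $a_M\ge v_M$. So for any fixed $M_1$, a large enough $N$ ensures $D(M)\ge v_M-\epsilon$ for all $M\le M_1$.

The sequence $v_M$ decreases to a limit $v$ with $\E\min(T,v)=v$, which forces $v\le t_{min}$. Choose $M_1$ with $v_{M_1}\le t_{min}+\epsilon$. Since $d\ge t_{min}$, the bound also holds for $M>M_1$. This proves (1).

For (2), append to the source an independent index $I$, uniform on $[M]$, and add $M$ new words. The $i$-th new word has distortion $MA(1/M)$ if $I=i$, and $t_{max}$ otherwise. Steps (a)--(c) apply with $1/M$ as an additional $w_j$, so the converse variable is still $T$. The new words form a code with distortion $MA(1/M)=\hat D(M)$.
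\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
For $\beta>0$, consider first $T'=\beta+\log U$. Since $\E(a-T')_+=e^{a-\beta}$ for $a\le\beta$, its stopping values are $\beta-\log z_M$, where $z_1=e$ and $z_{M+1}=z_Me^{1/z_M}$. The sequence $z_M$ does not depend on $\beta$. It tends to infinity and $z_{M+1}-z_M\to1$, so $z_M/M\to1$.

The stopping values of $(T')_+$ are at least those of $T'$, and for $M\le e^\beta$,
\[
M\int_0^{1/M}(\beta+\log u)_+\,du=\beta-\log M-1+Me^{-\beta}.
\]
Choose an admissible $T\le\beta$ whose quantile function is uniformly within $\epsilon$ of $(\beta+\log u)_+$. This changes the displayed quantity and each stopping value by at most $\epsilon$. The instance of Theorem \ref{thm:opt}(1) then has $D(1)-D_\infty\le\beta$ and
\[
D(M)-\hat D(M)\ge1-\log(z_M/M)-Me^{-\beta}-3\epsilon,\qquad M\le e^\beta .
\]
All terms of \eqref{eq:area} are nonnegative, so the sum is at least $(1-3\epsilon-o(1))\beta$ as $\beta\to\infty$.
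\end{proof}

\section{Sources with memory}
In the instances of Theorem \ref{thm:opt}, the distortion of a word jumps between two fixed values. We now show that the gap is small if the distortion changes gradually and the rate exceeds the amount of dependence in the source.

Let $\cX=\cX_1\times\dots\times\cX_m$. A function on $\cX$ has \emph{differences} $(c_i)$ if changing the $i$-th coordinate alone changes its value by at most $c_i$. For a distribution $P$ on $\cX$, put
\[
\theta(P)\triangleq\max_{x:P(x)>0}\log\frac{\prod_{i}P(x_i|x_{-i})}{P(x)} .
\]
The mean of this logarithm is Han's dual total correlation \cite{Han}, so $\theta(P)\ge0$. For product distributions $\theta(P)=0$.

\begin{definition}
The source has \emph{dependence at most $\kappa$} if there is a random variable $Z$, jointly distributed with $X$ and with finite support $\cZ$, such that
\[
\log|\cZ|+\max_{z\in\cZ}\theta(P_{X|Z=z})\le\kappa .
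\]
\end{definition}

\begin{theorem}[Gap at equal rates]\label{thm:gap}
Suppose that the source has dependence at most $\kappa$, and that $d(\cdot,y)$ has differences $(c_i)$ for every $y$. For $M>2e^\kappa$ let
\[
\Gamma(M)=4\max_ic_i+4\sqrt{\frac{2\sum_ic_i^2}{\log(M/2)-\kappa}} .
\]
Then for all integers $M\ge M_0>2e^\kappa$,
\begin{align}
D(M)-\hat D(M)&\le\Gamma(M),\label{eq:gap1}\\
v_M-\hat D(M)&\le2\Gamma(M_0)+\frac{M_0}{M}\sum_ic_i .\label{eq:gap2}
\end{align}
\end{theorem}

To apply the theorem, index the letters by a cubic box $\Lambda=[n^{1/\nu}]^\nu$ with $n$ sites. The case $\nu=1$ is a sequence. We consider two classes of sources.
\begin{itemize}
\item A \emph{hidden Markov source with $q$ states} has a hidden field in $[q]^\Lambda$ whose law is a product of nonnegative factors, each depending on one site or on two adjacent sites. Given this field, the letters are independent, and the law of each depends only on its site and the state there. Stationarity and mixing are not required.
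\item A \emph{summable Gibbs source} has $P_X(x)\propto\exp\sum_{F\subset\Lambda}\phi_F(x_F)$, where $\phi$ is a fixed translation invariant potential on $\mathbb Z^\nu$ with $\|\phi\|=\sum_{F\ni0}\|\phi_F\|_\infty<\infty$.
\end{itemize}
The distortion is \emph{Hamming-Lipschitz with constant $L$} if changing one letter of $x$ changes $d(x,y)$ by at most $L$. Additive distortions and the edit distance are examples.

\begin{corollary}\label{cor:fields}
Take a source in either class, a Hamming-Lipschitz distortion with constant $L$, and $\rho>0$. There is a constant $C$, depending only on $\rho$, $\nu$, and $q$ or $\phi$, such that for all $n$ and all $M\ge e^{\rho n}$,
\[
\hat D(M)\le D(M)\le v_M\le\hat D(M)+CL .
\]
Suppose also that $\cY=\cB^\Lambda$ and that $d$ is a sum of single-letter distortions. Then for every $\epsilon>0$ and every $a\ge D_\infty+\epsilon n$ with $\hat R(a)\ge\rho n$,
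\[
0\le R(a)-\hat R(a)\le\lceil CL/\epsilon\rceil\log|\cB| .
\]
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
We show that some word of an optimal code can be deleted cheaply. Let $y_1,\dots,y_{M+1}$ attain $D(M+1)$, and put
\[
g_j(x)=\Big(\min_{l\ne j}d(x,y_l)-d(x,y_j)\Big)_+,\qquad V_j=\{x:g_j(x)>0\}.
\]
Deleting $y_j$ raises the distortion of $x$ by $g_j(x)$, and $g_j$ has differences $(2c_i)$. The sets $V_j$ are disjoint, so some $j$ satisfies
\[
P_X(V_j)+\frac1{|\cZ|}\sum_zP_{X|Z=z}(V_j)\le\frac2M .
\]
Let $\eta=\log(M/2)-\kappa>0$. For this $j$ and every $z$,
\[
P_{X|Z=z}(V_j)\le\frac{2|\cZ|}{M}\le e^{-\theta(P_{X|Z=z})-\eta}.
\]
Apply Lemma \ref{lem:small} of the appendix to $g_j$ under each $P_{X|Z=z}$, and average over $z$. This gives
\begin{equation}\label{eq:delete}
D(M)-D(M+1)\le\E g_j(X)\le P_X(V_j)\bigg(2\max_ic_i+\sqrt{\frac{8\sum_ic_i^2}{\eta}}\bigg)\le\frac{\Gamma(M)}M .
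\end{equation}
Together with \eqref{eq:slope}, this proves \eqref{eq:gap1}.

For \eqref{eq:gap2}, let $e_k=v_k-D(k)-\Gamma(M_0)$ for integers $k\ge M_0$. Taking $w=1/k$ in \eqref{eq:legendre} and using $\hat D(k)\le D(k)$ gives $v_{k+1}\le(1-1/k)v_k+D(k)/k$. Since $\Gamma$ is nonincreasing, \eqref{eq:delete} then gives $e_{k+1}\le(1-1/k)e_k$. Hence
\[
e_M\le\frac{M_0-1}{M-1}\,e_{M_0}\le\frac{M_0}{M}\big(D(1)-D_\infty\big),
\]
where we used $v_{M_0}\le v_1=D(1)$. Also $D(1)-D_\infty\le\sum_ic_i$, as one sees by encoding $X$ with the best reproduction of an independent copy of $X$. Adding \eqref{eq:gap1} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fields}]
Cut $\Lambda$ after every multiple of $b$ in each direction. The resulting blocks, each with at most $b^\nu$ sites, are the coordinates in Theorem \ref{thm:gap}. Let $c_i$ be $L$ times the size of block $i$, so that
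\[
\max_ic_i\le Lb^\nu,\qquad\sum_ic_i=Ln,\qquad\sum_ic_i^2\le L^2b^\nu n .
\]
We first show that the dependence is at most $\rho n/8$ for some $b$ that does not depend on $n$.

\underline{Case I: hidden Markov.} Let $Z$ list the hidden states at the sites having some coordinate divisible by $b$. Then $\log|\cZ|\le(\nu n/b)\log q$. Every edge between two blocks has such a site as an endpoint. The blocks are therefore independent given $Z$, and $\theta(P_{X|Z=z})=0$. Any $b\ge8\nu\rho^{-1}\log q$ will do.

\underline{Case II: Gibbs.} Take $Z$ constant. Deleting the terms $\phi_F$ for which $F$ meets more than one block gives a product law $P'=\prod_iP_i'$. Let $J_i$ be the sum of $\|\phi_F\|_\infty$ over the deleted sets that meet block $i$. Then
\[
P_X(x_i|x_{-i})\le e^{2J_i}P_i'(x_i),\qquad P_X(x)\ge e^{-2\sum_iJ_i}P'(x),
\]
so $\theta(P_X)\le4\sum_iJ_i$. At most $2\nu\ell n/b$ sites lie within sup-distance $\ell$ of another block. A deleted set containing any other site has diameter greater than $\ell$. Thus
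\[
\sum_iJ_i\le n\bigg(\frac{2\nu\ell}{b}\|\phi\|+\sum_{F\ni0,\ \operatorname{diam}F>\ell}\|\phi_F\|_\infty\bigg).
\]
Choosing first $\ell$ and then $b$ large makes this at most $\rho n/32$.

If $\rho n<8\log2$, then $v_M-\hat D(M)\le D(1)-D_\infty\le Ln\le6L/\rho$. Otherwise take $\kappa=\rho n/8$ and $M_0=\lceil e^{\rho n/2}\rceil$, so that $\log(M_0/2)-\kappa\ge\rho n/4$. By \eqref{eq:gap2},
\[
v_M-\hat D(M)\le8L\Big(b^\nu+\sqrt{8b^\nu/\rho}\Big)+2Lne^{-\rho n/2}.
\]
The last term is at most $2L/\rho$, which proves the first claim.

For the second claim let $M=e^{\hat R(a)}$, so that $D(M)\le a+CL$. Choose $k=\min(n,\lceil CL/\epsilon\rceil)$ distinct sites at random, and enlarge an optimal code by allowing all $|\cB|^k$ patterns at these sites. The encoder can now use the best letter at each chosen site. The expected excess over $D_\infty$ is therefore at most $(1-k/n)(a-D_\infty+CL)\le a-D_\infty$.
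\end{proof}

\section{Converse bound for memoryless sources}
Let $X$ consist of $n$ independent letters with law $P$ on a finite set $\cA$. We may assume that $P$ has full support. Let $\cY=\cB^n$ and $d(x,y)=\sum_id_1(x_i,y_i)$, with $d_1:\cA\times\cB\to[0,L]$. Shannon's distortion-rate function $\Delta(r)$ is the minimum of $\E_\tau d_1$ over the joint laws $\tau$ on $\cA\times\cB$ with first marginal $P$ and mutual information $I(\tau)\le r$.

\begin{theorem}[The converse is not attained]\label{thm:lower}
For this source and distortion, suppose that $\Delta(\infty)<\Delta(r)<\Delta(0)$ and $n^{-1}\log M_n\to r$. Then there are constants $0<C_1\le C_2<\infty$ such that, for all large $n$,
\[
\hat D(M_n)+C_1\le D(M_n)\le\hat D(M_n)+C_2 .
\]
\end{theorem}

\begin{proof}
Since $r>0$, the upper bound is Corollary \ref{cor:fields} with $q=1$. For the lower bound write $M=M_n$, fix an optimal code $y_1,\dots,y_M$, and let $j(x)$ be the index of a best codeword for $x$. Let $f_1(x)\le f_2(x)$ be the two smallest entries of the list $(d(x,y_j))_j$. Throughout, $n$ is large.

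\underline{Step 1: mixing the code with a permuted copy.} Let $\pi$ be a permutation of the coordinates. There is a permuted copy of the code whose two smallest distortions at $x$ are $f_1(\pi x)$ and $f_2(\pi x)$. In \eqref{eq:lp}, let $Q$ be the empirical distribution of the $2M$ entries of the two codes. Let $\mu(x,\cdot)$ put mass $1/(2M)$ on the best entry of the copy, and mass $1/(2M)$ on the best remaining entry. Since $\pi X$ has the law of $X$,
\begin{align}
\hat D(M)&\le\tfrac12\E f_1(\pi X)+\tfrac12\E\min\big(f_1(X),f_2(\pi X)\big)\notag\\
&=D(M)-\tfrac12\E\big(f_1(X)-f_2(\pi X)\big)_+ .\label{eq:perm}
\end{align}
By averaging, this also holds for a random $\pi$ independent of $X$. We will find such a $\pi$ for which the last expectation stays bounded away from zero.

\underline{Step 2: many good cells lie nearby.} Call $(i,i')\in[n]^2$ \emph{improving} for $(x,y)$ if exchanging $x_i$ and $x_{i'}$ strictly decreases $d(x,y)$. Let $G_j$ be the set of $x$ such that $j(x)=j$, at least $\delta n^2$ pairs are improving for $(x,y_j)$, and $d(x,y_j)\le n(\Delta(0)-\delta)$. By Lemma \ref{lem:types} of the appendix, there is a fixed $\delta\in(0,1)$ for which $G=\bigcup_jG_j$ has probability tending to one. Set
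\[
K=\lceil4/\delta\rceil,\qquad\ell=\lceil4K(1+2L/\delta)\rceil .
\]
Let $B$ be the set of $x$ that lie within Hamming distance $2\ell$ of fewer than $K$ of the sets $G_j$. We claim that $P_X(B)\le1/2$.

Put $g_j(x)=(\ell-\operatorname{dist}(x,G_j\cap B))_+$, with $g_j=0$ if $G_j\cap B$ is empty, and let $p_j=P_X\{g_j>0\}$. If $g_j(x)>0$ for some $j$, then $x$ is within distance $\ell$ of a point $x'\in B$. Every $G_l$ with $g_l(x)>0$ is then within distance $2\ell$ of $x'$. So fewer than $K$ of the functions $g_l$ are positive at $x$, and $\sum_jp_j\le K$.

On $\{g_j>0\}$ we have $d(x,y_j)\le n(\Delta(0)-\delta)+\ell L\le n(\Delta(0)-\delta/2)$, while $\E d(X,y_j)\ge n\Delta(0)$. Hoeffding's inequality gives $p_j\le e^{-\eta}$ with $\eta=n\delta^2/(2L^2)$. All the differences of $g_j$ are at most $1$, so Lemma \ref{lem:small} yields
\[
\ell\,P_X(G\cap B)\le\sum_j\E g_j(X)\le(1+2L/\delta)\sum_jp_j\le\ell/4 .
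\]
Since $P_X(G)\to1$, the claim follows.

\underline{Step 3: improving two codewords at once.} Fix $x\notin B$, and take $K$ indices $j$ for which some $x'\in G_j$ is within distance $2\ell$ of $x$. For each of them,
\[
d(x,y_j)\le f_1(x')+2\ell L\le f_1(x)+4\ell L,
\]
and the improving pairs for $(x,y_j)$ have density at least $\delta-4\ell/n\ge\delta/2$ in $[n]^2$. These $K$ densities sum to at least $2$. By Bonferroni's inequality, the densities of the pairwise intersections sum to at least $1$. Hence two of the indices have a common set $H_x$ of improving pairs with density at least $K^{-2}$.

The alphabets are finite, so there is a constant $\gamma>0$ such that every improving exchange decreases the distortion by at least $\gamma$. Let $k=\lceil(4\ell L+1)/\gamma\rceil$. Draw $k$ independent uniform pairs from $[n]^2$, and let $\pi$ perform the corresponding exchanges. With probability at least $K^{-2k}-2k^2/n$, all the pairs lie in $H_x$ and their $2k$ coordinates are distinct. The decreases then add up for both codewords, so $f_2(\pi x)\le f_1(x)-1$. By \eqref{eq:perm} and Step 2,
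\[
D(M)-\hat D(M)\ge\tfrac14\big(K^{-2k}-2k^2/n\big).
\]
Neither $K$ nor $k$ depends on $n$, and the theorem follows.
\end{proof}

\section{Relation to known bounds}\label{sec:known}
Using the same $w=1/k$ at every step of \eqref{eq:legendre} and \eqref{eq:v} gives
\[
v_M\le\hat D(k)+(1-1/k)^{M-1}\big(\hat D(1)-\hat D(k)\big).
\]
With $k=Me^{-\lambda}$ this implies \eqref{eq:old}, the bound of \cite{EF26}. For excess distortion, the corresponding one shot bounds are due to Matsuta and Uyematsu \cite{MU}.

The exact formula of \cite{EF20} averages $\tilde D(w,Q)$ over $w$ for a single prior. For a particular instance it can be smaller than $v_M$, and Theorem \ref{thm:ach} retains it as a special case. One might hope to minimize over the prior inside the average, which would give $\E\min(T_1,\dots,T_M)$ for independent copies of $T$. Theorem \ref{thm:opt} shows that this quantity is not achievable in general by any code. For example, if $T$ is uniform on $\{0,1,2\}$ and $M=2$, it equals $5/9$, whereas $v_2=2/3$.

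Problem \eqref{eq:lp} is a rescaling of the linear programming relaxation of the non-metric $k$-median problem. The inequality $D(M+1)\le A(w)+(1-w)D(M)$, and hence \eqref{eq:slope}, is the standard greedy or randomized rounding step for that problem. See Cornu\'ejols, Fisher and Nemhauser \cite{CFN} and Young \cite[Section 6]{Young00}. The approximation guarantees of \cite{CFN,LV,Young00,Young25} compare with the optimum at one budget. With a single class, our random subset construction is the familiar integrality gap example for maximum coverage. Theorem \ref{thm:opt} superposes such classes so as to match a prescribed curve and the recursion at all budgets.

The proof of Theorem \ref{thm:gap} deletes a least useful word, as in the reverse greedy algorithm \cite{CKY}. Lemma \ref{lem:small} is an application of the entropy method \cite[Chapters 4 and 6]{BLM}. The counting in Step 3 of Theorem \ref{thm:lower} is in the spirit of the Johnson bound.

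For memoryless sources, under regularity conditions, Zhang, Yang and Wei \cite{ZYW} identified the term of order $\log n$ in $D(M_n)-n\Delta(r)$. Recent work identifies the logarithmic terms for excess distortion \cite{Tan} and for variable-length coding \cite{Fan}, again for memoryless sources. Our results use $\hat D$ as the benchmark and concern the constant order. Vazquez-Vilar, Guill\'en i F\`abregas and Verd\'u \cite{VGV} showed that quasi-perfect codes, when they exist, attain a hypothesis testing converse for excess distortion. Under the assumptions of Theorem \ref{thm:lower}, no sequence of codes comes within $o(1)$ of the average distortion converse.

\section{Concluding remarks}
On finite alphabets, the converse curve confines the optimal distortion to the interval $[\hat D(M),v_M]$, and to no smaller closed interval. For hidden Markov and summable Gibbs sources, at positive rate and with Hamming-Lipschitz distortion, the interval has width $O(1/n)$ per letter. We proved the matching lower bound only for memoryless sources with additive distortion, and its constant is very small. We have not determined the exact constant for these sources, nor whether the lower bound extends to sources with memory.

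\appendix[Technical lemmas]

\begin{lemma}\label{lem:small}
Let $P$ be a distribution on a finite product space, and let $g\ge0$ have differences $(a_i)$. If $p=P\{g>0\}\le e^{-\theta(P)-\eta}$ for some $\eta>0$, then
\[
\E_Pg\le p\bigg(\max_ia_i+\sqrt{\frac{2\sum_ia_i^2}{\eta}}\bigg).
\]
\end{lemma}

\begin{proof}
Expectations without a subscript are under $P$, and terms with a factor $0$ in front of a logarithm are $0$. Let $h=(g-\max_ia_i)_+$. By the Cauchy--Schwarz inequality,
\[
\E g\le p\max_ia_i+\E h\le p\max_ia_i+\sqrt{p\,\E h^2}.
\]
It remains to prove $\eta\,\E h^2\le2p\sum_ia_i^2$, and we may assume $\E h^2>0$.

Let $\mu=h^2P/\E h^2$. This distribution is supported on a set of $P$-probability at most $p$, so $\E_\mu\log(\mu/P)\ge\log(1/p)\ge\theta(P)+\eta$. The chain rule gives $H_\mu(X)\ge\sum_iH_\mu(X_i|X_{-i})$. The definition of $\theta$ gives $-\log P(x)\le\theta(P)-\sum_i\log P(x_i|x_{-i})$ on the support of $P$. Combining these three facts,
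\begin{equation}\label{eq:tensor}
\eta\le\sum_i\E_\mu\log\frac{\mu(X_i|X_{-i})}{P(X_i|X_{-i})}.
\end{equation}
Let $m_i=\E(h^2|X_{-i})$, and let $h_i(x)$ be the maximum of $h$ over the $i$-th coordinate with $x_{-i}$ fixed. Then
\begin{align*}
\eta\,\E h^2&\overset{(a)}{\le}\sum_i\E\Big(h^2\log\frac{h^2}{m_i}\Big)\\
&\overset{(b)}{\le}\sum_i\E\Big(h^2\log\frac{h^2}{h_i^2}+h_i^2-h^2\Big)\\
&\overset{(c)}{\le}2\sum_i\E(h_i-h)^2\\
&\overset{(d)}{\le}2p\sum_ia_i^2 .
\end{align*}
\begin{itemize}
\item (a) is \eqref{eq:tensor}, in which the ratio equals $h^2/m_i$.
\item (b) holds because $\E\big(h^2\log(h_i^2/m_i)\big)=\E\big(m_i\log(h_i^2/m_i)\big)\le\E(h_i^2-m_i)=\E(h_i^2-h^2)$.
\item (c) is the inequality $s^2\log s^2+1-s^2\le2(1-s)^2$ for $s=h/h_i\in[0,1]$. The right side minus the left side vanishes at $s=1$ and has derivative $-4(1-s+s\log s)\le0$.
\item (d) holds because $0\le h_i-h\le a_i$, and because $h_i(x)>0$ forces $g(x)>\max_la_l-a_i\ge0$. \qedhere
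\end{itemize}
\end{proof}

\begin{lemma}\label{lem:types}
Under the assumptions of Theorem \ref{thm:lower}, let $Y$ be a best codeword for $X$ in an optimal code of size $M_n$. There is $\delta\in(0,1)$ such that, with probability tending to one, at least $\delta n^2$ pairs are improving for $(X,Y)$ and $d(X,Y)\le n(\Delta(0)-\delta)$.
\end{lemma}

\begin{proof}
For a joint law $\tau$, let $\psi(\tau)$ be the probability that
\[
d_1(a',b)+d_1(a,b')<d_1(a,b)+d_1(a',b')
\]
when $(a,b)$ and $(a',b')$ are drawn independently from $\tau$. The function $\psi$ is continuous. If $\tau_n$ is the joint type of $(X,Y)$, the number of improving pairs is $\psi(\tau_n)n^2$. Let $\mathcal O$ be the compact set of joint laws attaining $\Delta(r)$. On $\mathcal O$ we have $\E_\tau d_1=\Delta(r)<\Delta(0)$. It therefore suffices to show that $\psi>0$ on $\mathcal O$, and that the distance from $\tau_n$ to $\mathcal O$ tends to zero in probability.

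Let $\tau\in\mathcal O$ have second marginal $Q$. We first show that its support is $\cA\times\operatorname{supp}Q$. Otherwise $P\times Q$ gives some mass $\alpha>0$ to the zeros of $\tau$. The law $\tau'=(1-\epsilon)\tau+\epsilon P\times Q$ has the same marginals as $\tau$, and
\[
I(\tau')=I(\tau)-\alpha\epsilon\log(1/\epsilon)+O(\epsilon),\qquad\E_{\tau'}d_1=\Delta(r)+O(\epsilon).
\]
The convex nonincreasing function $\Delta$ would then have left derivative zero at $r$. This contradicts $\Delta(r)>\Delta(\infty)$.

Suppose now that $\psi(\tau)=0$. The support is a product set, so we may interchange $a$ and $a'$, and we obtain $d_1(a',b)+d_1(a,b')=d_1(a,b)+d_1(a',b')$ throughout the support. Averaging gives $\Delta(r)=\E_\tau d_1=\E_{P\times Q}d_1\ge\Delta(0)$, a contradiction. Hence $\psi>0$ on $\mathcal O$.

For the convergence we use two standard facts \cite{CK}. First, for a fixed $y$, the probability that $(X,y)$ has joint type $\tau$ is at most $e^{-nI(\tau)}$. Second, Shannon's theorem gives $D(M_n)/n\to\Delta(r)$. By the first fact, for every $\epsilon>0$,
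\[
\PP\{I(\tau_n)>r+\epsilon\}\le M_n(n+1)^{|\cA||\cB|}e^{-n(r+\epsilon)}\to0 .
\]
The first marginal of $\tau_n$ tends to $P$ in probability. By compactness, $\tau_n$ approaches the feasible set defining $\Delta(r)$ in probability. In particular, $\PP\{\E_{\tau_n}d_1<\Delta(r)-\epsilon\}\to0$ for every $\epsilon>0$. The variable $\E_{\tau_n}d_1$ is bounded, and by the second fact its mean tends to $\Delta(r)$. It therefore converges to $\Delta(r)$ in probability. Using compactness once more, $\tau_n$ approaches $\mathcal O$ in probability.
\end{proof}

\end{document}
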